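# Gradient Aggregation without Channel Forecasts in D2D-Assisted Federated Learning: Tight Worst-Case Load, Gradient Exposure, and User Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Device-to-device (D2D) federated learning (FL) saves spectrum by adding gradients inside the network. If the link states of a training round are known in advance, the sum of $n$ gradients over a large enough field can be delivered at the per-link load of one gradient. We show that, in the worst case, this entire saving is lost when only past and present link states are known. Let each user hold $k$ symbols of $b$ bits and have $k$ link-disjoint paths to the server. For rounds of at least four scheduling instants, fixed $n$ and $b$, and $k\to\infty$, every causal protocol that computes the exact sum with vanishing error needs $nb$ bits per link on some network. This covers nonlinear and randomized protocols. Forwarding the gradients separately comes within two bits per user of the bound when $b$ is large enough for the round length. The proof rests on a decoupling inequality: messages formed from independently chosen shares reveal essentially as much about each gradient as about the sum. We also give finite-size bounds for linear protocols and for three-instant rounds. Finally, we consider estimating the mean of $n\ge\varepsilon^{-2}$ long, bounded gradients to accuracy $\varepsilon$. With a fixed number of at least three instants, the worst-case load is $\varepsilon^{-2+o(1)}$ without forecasts and $O(\log(1/\varepsilon))$ with them.

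**Index Terms**—Federated learning, system dynamics, in-network aggregation, causal channel knowledge, user selection.

## I. INTRODUCTION

In each round of federated learning (FL), a server needs the sum of the updates of its FL users (FLUs). It does not need the individual updates, so a relay can replace several messages by one. Hierarchical and device-to-device (D2D) FL architectures are built around this saving.

### A. Motivation and Solution Overview

Abdisarabshali *et al.* [1] observe that wireless channels change within a single round. They divide the round into fine granular time instants (FGTIs) and let FLUs disperse pieces of their gradients to communication heads, which aggregate and upload them. One of their central questions is how such fine-grained control affects the cost of training.

Their scheduler takes the channel gains of all FGTIs as input, and they leave uncertain futures as an open direction. A deployed scheduler is *causal*: it must commit to a transmission before learning which later links will be available. We ask how much of the benefit of aggregation survives under this constraint.

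For the downlink, random linear network coding approaches the min-cut without forecasts [6]. Computing a sum is the transpose of multicasting [2], [3], so one might expect the same for the uplink. Transposition reverses time, however, and does not preserve causality. We prove that, in the worst case, no causal protocol improves substantially on delivering every gradient separately.

### B. Related Work

*1) Computing sums over networks.* On a known acyclic network with one receiver, the min-cut determines the rate at which a finite-field sum can be computed [2]–[4]. Tyurin [8] uses cuts to derive near-optimal training times on static networks. The gain from aggregation goes back to Körner and Marton [7], whose encoders apply the same linear map. Our converse shows that uncertainty about future links can prevent this alignment.

*2) Coded gradient aggregation.* Gradient coding [9], [10] and hierarchical coded aggregation [11]–[13] tolerate a prescribed number of failed workers or links. Their load can be independent of the number of users. We require success whenever a scheduler with a forecast would succeed.

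*3) Unknown dynamics.* Bramas *et al.* [14] prove impossibility results for online aggregation when each node transmits once. Chen *et al.* [15] show that tolerating crashes can greatly increase the communication needed for sums. Langberg and Sabag [16] apply competitive analysis to unknown point-to-point channels. We know of no earlier tight bound for aggregation with arbitrary coding and complete knowledge of all past and present link states.

*4) Origins of the techniques.* The pinning lemma is due to Montanari [17] and to Raghavendra and Tan [18]. Combining it with one-at-a-time interpolation is standard for random factor graphs [19], and a linear-algebraic version appears in [20]. Proposition 3 adapts counting ideas from secret sharing [21], [22]. Theorem 3 reuses a few messages for many queries, as in simultaneous-message lower bounds [23].

### C. Summary of Contributions

We answer two questions.

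- **(Q1) What does exact aggregation cost without a forecast?** With four or more FGTIs, the worst-case load grows by a factor of at least $n$, and the factor tends to $n$ as the symbol size grows (Theorem 1). The converse holds for arbitrary codes as the gradient length tends to infinity. We add finite-size bounds for linear codes (Theorem 2) and for zero-error codes with three FGTIs (Proposition 3).
- **(Q2) Does it help that FL needs only an approximate mean?** With at least three FGTIs and $n\ge\varepsilon^{-2}$, the optimal causal load for long gradients is $\varepsilon^{-2+o(1)}$ (Theorem 3). Random user selection without aggregation attains this exponent, whereas a forecast reduces the load to $O(\log(1/\varepsilon))$.

## II. SYSTEM MODEL AND DESIGN CONSIDERATION

Logarithms are to base two, and $[m]=\{1,\dots,m\}$.

### A. System Architecture

The network consists of $n$ FLUs, finitely many relays, and a server. Nodes have unlimited memory and computing power. FLU $u$ holds a quantized, locally weighted gradient $x_u\in\mathbb F_q^k$, and we put $b=\log q$. The server wants
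$$\sigma=x_1+\dots+x_n .$$
Except in Section IV, the inputs are independent and uniform.

### B. System Dynamics

A round has $h$ FGTIs. In FGTI $\tau$, a finite set $E_\tau$ of directed links is active, with parallel links allowed. Each active link carries one message, which its receiver can use from the next FGTI onward. The *pattern* $(E_1,\dots,E_h)$ is determined by the environment, independently of the inputs and of the protocol's randomness.

**Definition 1 (Feasible Pattern).** A pattern is *$k$-feasible* if each FLU has $k$ link-disjoint, time-respecting paths to the server. Paths of different FLUs may share links.

**Definition 2 (Protocols).** A protocol has *load* $B$ if each message takes at most $2^B$ values. It is *causal* if a message in FGTI $\tau$ depends only on

- the sender's input and received messages,
- a random seed common to all nodes, and
- the complete link sets $E_1,\dots,E_\tau$.

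It is *clairvoyant* if messages may depend on the whole pattern. In both cases the server decodes knowing the pattern and the seed.

A protocol may be designed separately for each node set. Let $B^\star(n,q,h)$ be the infimum of loads at which causal protocols compute $\sigma$ with error probability tending to zero as $k\to\infty$, uniformly over node sets and $k$-feasible patterns.

### C. Two Reference Protocols

The following propositions are standard consequences of network coding.

**Proposition 1 (Clairvoyant Aggregation).** *If $q\ge n$, a clairvoyant protocol with load $b$ computes $\sigma$ without error on every $k$-feasible pattern.*

**Proposition 2 (Causal Forwarding).** *Let $\beta$ be a positive integer with $h2^{-\beta}<1-b/\beta$. A causal protocol with load $\beta$ delivers the input of any one FLU on every $k$-feasible pattern, with failure probability $e^{-\Omega(k)}$.*

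*Proof.* See Appendix A. ∎

## III. LOAD ANALYSIS OF EXACT AGGREGATION

### A. A Network with One Uncertain FGTI

Let $m=nk^3$, and consider the following round.

- **(E1)** Each FLU $u$ has a link to each relay $A_{u,i}$, $i\in[m]$.
- **(E2)** For each tuple $\mathbf i=(i_1,\dots,i_n)\in[m]^n$, relay $C_{\mathbf i}$ has a link from each of $A_{1,i_1},\dots,A_{n,i_n}$.
- **(E3)** Each $C_{\mathbf i}$ has a link to a relay $D_{\mathbf i}$.
- **(E4)** Tuples $\mathbf i^1,\dots,\mathbf i^k$ are drawn uniformly, subject to no two agreeing in any position. The corresponding $k$ relays $D_{\mathbf i^t}$ have links to the server.

Every outcome is $k$-feasible. With a forecast, FLU $u$ sends its $t$-th symbol toward $C_{\mathbf i^t}$, which adds the $n$ symbols it receives.

A causal protocol must fix the first three FGTIs before the tuples are drawn. Let $Z_{\mathbf i}$ be the message from $C_{\mathbf i}$ to $D_{\mathbf i}$, and let
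$$W=(Z_{\mathbf i^1},\dots,Z_{\mathbf i^k})$$
be the surviving messages.

**Remark 1.** The relays $A$ and $D$ can be virtual. Relay $A_{u,i}$ then represents a D2D packet overheard by several communication heads. Relay $D_{\mathbf i}$ represents an upload whose sender does not know whether it will arrive. The lower bound therefore applies to the two wireless hops of [1] when D2D packets are broadcast and uplink outages are unknown at transmission time.

### B. The Decoupling Inequality and the Main Theorem

**Lemma 1 (Decoupling).** *Let $X,Y,\Theta$ be finite random variables, with $X$ independent of $Y$. For finite index sets $\mathcal I,\mathcal J$, fix functions*
$$a_i=a_i(X)\in\mathcal A,\qquad c_j=c_j(Y)\in\mathcal C,\qquad f_{ij}:\mathcal A\times\mathcal C\to\mathcal Z .$$
*Draw $k$ independent uniform pairs $(i_t,j_t)\in\mathcal I\times\mathcal J$, independently of $(X,Y,\Theta)$, and let $W=(f_{i_tj_t}(a_{i_t},c_{j_t}))_{t\le k}$. With all information quantities conditioned on the pairs,*
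$$I(W;\Theta)\le I(W;X)+I(\Theta;Y)+C_0k^{4/5},\tag{1}$$
*where $C_0$ depends only on the finite sizes $|\mathcal A|,|\mathcal C|,|\mathcal Z|$.*

*Proof.* See Appendix B. ∎

The shares $a_i$ and $c_j$ may be arbitrary functions of arbitrarily long inputs.

**Theorem 1 (Worst-Case Load of Causal Aggregation).** *For all $n$ and $B$ there is a constant $C=C(n,B)$ with the following property. Suppose that a causal protocol with load $B$ has error probability at most $\delta$ on (E1)–(E4), averaged over the draw in (E4). Then, conditioned on the pattern and the seed,*
$$I(W;x_u)\ge(1-\delta)kb-Ck^{4/5}\qquad\text{for every FLU }u,\tag{2}$$
*and*
$$B\ge(1-\delta)\,nb-nCk^{-1/5}.\tag{3}$$
*Consequently $B^\star(n,q,h)\ge nb$ for all $h\ge4$. If also $h\beta<2^\beta$ for $\beta=\lceil b\rceil+1$, then*
$$nb\le B^\star(n,q,h)<n(b+2).\tag{4}$$

*Proof.* See Appendix C. ∎

**Interpretation 1: The value of a forecast.** Compare (4) with Proposition 1. For fixed $n$ and $h\ge4$, the ratio of causal to clairvoyant load tends to exactly $n$ as $b\to\infty$. Knowing the channel statistics does not avoid the loss, since the law in (E4) is known to the protocol. Feedback from the server does not help either, since it hears nothing before the last FGTI.

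**Interpretation 2: Gradient exposure.** By (2), when $\delta\to0$, the surviving messages and the seed reveal all but a vanishing fraction of every individual gradient. This holds at every fixed load, however large. In the setting of Remark 1, these messages are the packets that reach the base station.

**Interpretation 3: Scope.** Theorem 1 is a worst-case, asymptotic result. Its network has many relays, and the proof gives a constant $C$ that is doubly exponential in $nB$. The next two results have small explicit constants.

### C. Finite-Size Bounds

**Theorem 2 (Linear Protocols).** *Let the inputs lie in $\mathbb K^{kL}$ for any field $\mathbb K$ and packet length $L$. Let each link carry at most $sL$ field elements. If deterministic causal linear protocols compute the sum on all $k$-feasible patterns with four FGTIs, then*
$$s\ge\frac{n}{1+2n\sqrt{n/k}}.$$

*Proof.* See Appendix D. ∎

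The same bound holds for deterministic real-valued protocols with differentiable encoders and decoders. Their Jacobians at a fixed input form a causal linear protocol with the same message dimensions.

**Proposition 3 (Three FGTIs).** *For all $k$ and $q$, deterministic causal protocols that compute $\sigma$ without error on all $k$-feasible patterns with three FGTIs need $B\ge nb/4$. With only $2r$ relays, where $r=\lceil\log(n+1)\rceil$, they already need $B\ge nb/r$.*

*Proof.* See Appendix E. ∎

## IV. APPROXIMATE AGGREGATION AND USER SELECTION

Now let $x_u\in[-1,1]^k$ and $\bar x=\frac1n\sum_ux_u$. A protocol is *$\varepsilon$-accurate* if its output satisfies
$$\mathbb E\|\hat x-\bar x\|^2\le\varepsilon^2k$$
for all inputs and all $k$-feasible patterns.

**Theorem 3 (Load of Approximate Aggregation).** *Let $0<\varepsilon<1$, $n\ge\varepsilon^{-2}$, $h\ge3$ and $N=\lceil2/\varepsilon^2\rceil$.*

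1. *There is an $\varepsilon$-accurate clairvoyant protocol with load $\log(4N)$.*
2. *For all sufficiently large $k$, there is an $\varepsilon$-accurate causal protocol with load $N(\lceil\log h\rceil+2)$. It samples FLUs at random and forwards their gradients separately.*
3. *For all $k$ and every integer $r\ge1$, $\varepsilon$-accurate causal protocols need*
$$B\ge\frac{\varepsilon^{-2+2/r}}{160\,r\,18^r}$$
*on some node set. In particular, $B\ge\varepsilon^{-2}\,2^{-O(\sqrt{\log(1/\varepsilon)})}$ as $\varepsilon\to0$.*

*Proof.* See Appendix F. ∎

**Key interpretation.** User recruitment and D2D aggregation are two ways of reducing traffic in [1]. With a forecast, aggregation reduces the load exponentially compared with sampling and forwarding. Without one, it can improve the worst-case load by only a factor subpolynomial in $1/\varepsilon$.

## V. CONCLUSION AND FUTURE WORK

For long gradients and at least four FGTIs, causal exact aggregation costs essentially as much in the worst case as collecting all gradients. For approximate aggregation, random user selection attains the optimal exponent. A scheduler that guarantees substantially more must use forecasts or restrictions on the link dynamics.

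We have not determined the exact constant for three FGTIs or removed the subpolynomial gap in Theorem 3. It also remains to characterize the channel laws under which causal aggregation keeps its advantage.

## APPENDIX A: PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** We use the following multicast theorem [5]. In an acyclic unit-capacity network, suppose a source has $k$ edge-disjoint paths to each of $n$ sinks. If $q\ge n$, a linear code over $\mathbb F_q$ delivers $k$ source symbols to every sink.

Expand the pattern in time, representing memory by $k$ parallel edges, and reverse all edges. The theorem gives a code whose transfer matrix from the server to each FLU, including decoding, is the identity. Transpose every local matrix. This gives a code on the original network whose transfer matrix from each FLU to the server is the identity. Its output is $\sigma$. ∎

**Proposition 2.** Put $Q=2^\beta$, and represent the input by $k'=\lceil kb/\beta\rceil$ symbols of $\mathbb F_Q$. The FLU applies a uniformly random $k\times k'$ precoding matrix. On each active link, the sender transmits a fresh uniformly random linear combination of the symbols it holds. All coefficients come from the seed.

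Describe each symbol by its coefficient vector with respect to the $k$ precoded symbols. Assign the $k$ unit vectors to $k$ link-disjoint paths. Advance along the links of these paths in time order, which takes at most $hk$ steps.

A step replaces one current vector $v$ by $cv+w$, where $c$ is uniform and independent of $w$ and of all current vectors. The rank falls by at most one. It falls only if $v$ is outside the span of the other vectors and $cv+w$ is inside, which holds for at most one $c$. The total loss is therefore stochastically dominated by $\mathrm{Bin}(hk,1/Q)$.

Since $h/Q<1-b/\beta$, the final rank exceeds $k'+\gamma k$ with probability $1-e^{-\Omega(k)}$, for some fixed $\gamma>0$. On this event, the independent precoder makes the overall map injective with probability at least $1-Q^{-\gamma k}$. ∎

## APPENDIX B: PROOF OF LEMMA 1

All random indices, including the auxiliary ones below, are independent of $(X,Y,\Theta)$. Entropies are computed for fixed indices and then averaged. Constants in $O(\cdot)$ depend only on the three alphabet sizes.

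**Step 1: Pinning.** Fix an integer $p\ge1$. A *pin* is a list $P=(a_{e_1},\dots,a_{e_\ell})$, where $\ell$ is uniform on $\{0,\dots,p-1\}$ and $e_1,\dots,e_p$ are independent and uniform in $\mathcal I$.

Let $i$ be another independent uniform index. If the definitions of finite random variables $V,G$ involve none of these indices, then
$$I(a_i;V\mid G,P)\le H(V)/p.\tag{5}$$
Indeed, we may replace $i$ by $e_{\ell+1}$. By the chain rule, the sum over $\ell$ is then $I(a_{e_1},\dots,a_{e_p};V\mid G)\le H(V)$.

Take two pins $P_1,P_2$ with independent lengths and indices. Draw $\tilde X$ from the conditional law of $X$ given $P_1$, independently of everything else given $P_1$. Since $X$ is independent of $Y$, the pair $(\tilde X,Y)$ has the same law as $(X,Y)$. Write $\tilde a_i=a_i(\tilde X)$.

**Step 2: Interpolation.** Define
$$Z_t=f_{i_tj_t}(a_{i_t},c_{j_t}),\qquad \tilde Z_t=f_{i_tj_t}(\tilde a_{i_t},c_{j_t}),$$
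$$\Phi_t=H(Z_{\le t},\tilde Z_{>t}\mid\Theta,\tilde X,P_2).$$
At one end,
$$\Phi_k\le H(W\mid\Theta).\tag{6}$$
At the other end, $\tilde W=(\tilde Z_t)_{t\le k}$ is a function of $(\tilde X,Y)$. Hence
$$\begin{aligned}
\Phi_0&\ge H(\tilde W\mid\tilde X)-I(Y;\Theta,\tilde X,P_2)\\
&\ge H(W\mid X)-I(Y;\Theta,P_1,P_2)\\
&\ge H(W\mid X)-I(Y;\Theta)-2p\log|\mathcal A|.
\end{aligned}\tag{7}$$
The second line uses the equality of laws from Step 1 and the conditional independence of $\tilde X$ given $P_1$.

**Step 3: One replacement.** Fix $t$, write $(i,j)=(i_t,j_t)$, and set
$$G=(\Theta,\tilde X,P_2,Z_{<t},\tilde Z_{>t}).$$
The definition of $G$ involves neither $i$ nor $j$, and
$$\Phi_t-\Phi_{t-1}=H(Z_t\mid G)-H(\tilde Z_t\mid G).$$

For each $f:\mathcal A\times\mathcal C\to\mathcal Z$ and $\alpha\in\mathcal A$, let $\eta_{f,\alpha}$ be the entropy of $f(\alpha,c_j)$ under the conditional law given the realized value of $G$. This random variable lies in $[0,\log|\mathcal Z|]$ and does not depend on $i$. Since $\tilde a_i$ is determined by $G$,
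$$H(\tilde Z_t\mid G)=\mathbb E\,\eta_{f_{ij},\tilde a_i}.\tag{8}$$

Next, (5) applied to $P_2$ gives $I(a_i;c_j\mid G)\le p^{-1}\log|\mathcal C|$. Let $v$ be the total variation distance between the laws of $c_j$ given $(G,a_i)$ and given $G$. Pinsker's inequality yields $\mathbb Ev^2=O(1/p)$.

Two laws on $\mathcal Z$ at distance at most $v$ have entropies differing by at most $(2+\log|\mathcal Z|)\sqrt v$. This follows from maximal coupling, Fano's inequality, and the bound $2\sqrt v$ on the binary entropy of $v$. Since $\mathbb E\sqrt v\le(\mathbb Ev^2)^{1/4}$,
$$H(Z_t\mid G)\ge H(Z_t\mid G,a_i)\ge\mathbb E\,\eta_{f_{ij},a_i}-O(p^{-1/4}).\tag{9}$$

**Step 4: Comparing (8) and (9).** Averaging over $i$ first gives
$$\mathbb E\big[\eta_{f_{ij},a_i}-\eta_{f_{ij},\tilde a_i}\big]=\sum_{f,\alpha}\mathbb E[\eta_{f,\alpha}U_{f,\alpha}],\tag{10}$$
where
$$U_{f,\alpha}=\frac1{|\mathcal I|}\sum_{e\in\mathcal I}\mathbf 1\{f_{ej}=f\}\big(\mathbf 1\{a_e=\alpha\}-\mathbf 1\{\tilde a_e=\alpha\}\big).$$
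Given $P_1$, the variables $X$ and $\tilde X$ are independent and identically distributed. Expanding the square, with $e,e'$ independent and uniform, we obtain
$$\mathbb EU_{f,\alpha}^2\le2\,\mathbb E\big|\mathrm{Cov}(\mathbf 1\{a_e=\alpha\},\mathbf 1\{a_{e'}=\alpha\}\mid P_1)\big|.$$

The absolute covariance is at most the total variation distance between the conditional joint law of $(a_e,a_{e'})$ and the product of its marginals. By (5), $I(a_e;a_{e'}\mid P_1)\le p^{-1}\log|\mathcal A|$. Pinsker's inequality therefore gives $\mathbb EU_{f,\alpha}^2=O(p^{-1/2})$.

There are $O(1)$ pairs $(f,\alpha)$, and each $\eta_{f,\alpha}$ is $O(1)$. By Cauchy–Schwarz, (10) has absolute value $O(p^{-1/4})$. Thus
$$\Phi_t-\Phi_{t-1}\ge-O(p^{-1/4}).$$

**Step 5: Conclusion.** Sum over $t$ and use (6) and (7):
$$H(W\mid\Theta)\ge H(W\mid X)-I(\Theta;Y)-O(p+kp^{-1/4}).$$
Take $p=\lceil k^{4/5}\rceil$ and subtract both sides from $H(W)$ to obtain (1). ∎

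## APPENDIX C: PROOF OF THEOREM 1

Fix the seed. The first three link sets are deterministic, so causality makes their encoders independent of (E4). Let $a_{u,i}(x_u)$ be the message received by $A_{u,i}$. Then
$$Z_{\mathbf i}=f_{\mathbf i}(a_{1,i_1},\dots,a_{n,i_n})$$
for fixed functions $f_{\mathbf i}$. Each argument and each value ranges over at most $2^B$ possibilities.

Suppose first that the $k$ tuples are independent and uniform. For a fixed FLU $u$, apply Lemma 1 with
$$X=x_u,\quad Y=(x_v)_{v\ne u},\quad\Theta=\sigma,\quad i=i_u,\quad j=(i_v)_{v\ne u}.$$
Here $c_j$ is the list of the other $n-1$ shares. Since $x_u$ is uniform, $\sigma$ is independent of $Y$. Therefore
$$I(W;\sigma)\le I(W;x_u)+C_0k^{4/5},$$
with $C_0$ depending only on $n$ and $B$.

The probability that two of the tuples agree in some position is at most $nk^2/m=1/k$. For fixed tuples, both mutual informations lie in $[0,kB]$. Passing to the law in (E4) thus changes each by at most $B$.

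Now average over the seed. Given the pattern and the seed, the server's output is a function of $W$. Fano's inequality gives $I(W;\sigma)\ge(1-\delta)kb-1$. This proves (2) with $C=C_0+2B+1$.

Independence of the inputs gives
$$kB\ge H(W)\ge I(W;x_1,\dots,x_n)\ge\sum_uI(W;x_u),$$
which proves (3). Let $k\to\infty$ and $\delta\to0$ to get $B^\star\ge nb$. For $h>4$, append empty FGTIs.

For the upper bound, $\beta=\lceil b\rceil+1$ satisfies $1-b/\beta\ge1/\beta>h2^{-\beta}$. Running Proposition 2 in parallel for all FLUs uses load $n\beta<n(b+2)$. ∎

## APPENDIX D: PROOF OF THEOREM 2

Use (E1)–(E4) with arbitrary $m\ge k$, and put $\lambda=sL$. Identify each message with the space of linear functionals that it determines.

Let $\mathcal X_u$ be the space of functionals of $x_u$. Let $\Delta\subseteq\bigoplus_u\mathcal X_u$ be the space of functionals of the sum. Then $\dim\Delta=kL$, and each projection $\pi_u:\Delta\to\mathcal X_u$ is an isomorphism.

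Draw $k$ independent uniform tuples. For tuple $t$, let $V_{t,u}\subseteq\mathcal X_u$ be the message received by its relay $A_{u,i_u}$. Its message to $D$ satisfies
$$Z_t\subseteq V_t:=\bigoplus_uV_{t,u}.$$
Each $V_{t,u}$ and $Z_t$ has dimension at most $\lambda$.

Draw $\ell$ further tuples, with $\ell$ uniform on $\{0,\dots,p-1\}$. Let $P$ be the span of all their shares, so that $\dim P\le n(p-1)\lambda$. Define
$$R=\sum_tZ_t,\qquad Q_t=\Delta+P+\sum_{t'\ne t}Z_{t'}.$$
Let $e_t$ be the codimension of $\bigoplus_u(V_{t,u}\cap Q_t)$ in $V_t\cap Q_t$.

**Bounding $e_t$.** Write $\rho(V\mid Q)=\dim(V+Q)-\dim Q$. Then
$$e_t=\sum_u\Big[\rho(V_{t,u}\mid Q_t)-\rho\Big(V_{t,u}\,\Big|\,Q_t+\sum_{v<u}V_{t,v}\Big)\Big].$$
Let $g_u(\ell)\in[0,\lambda]$ be the expectation of the first term for a given $\ell$. The shares $V_{t,v}$, $v<u$, are independent of $(V_{t,u},Q_t)$ and are distributed as part of one additional tuple. So the second term has expectation at least $g_u(\ell+1)$. The average over $\ell$ telescopes, and $\mathbb Ee_t\le n\lambda/p$.

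**Using correctness.** Suppose that no two of the $k$ tuples agree in any position. Then $\Delta\subseteq R$. Choose linear maps $z_t:\Delta\to Z_t$ with $\sum_tz_t(\phi)=\phi$. This identity shows that $z_t(\phi)\in V_t\cap Q_t$.

There is therefore a subspace $\Delta'\subseteq\Delta$, of codimension at most $\sum_te_t$, on which
$$z_t(\phi)\in\bigoplus_u(V_{t,u}\cap Q_t)\quad\text{for all }t.$$
For $\phi\in\Delta'$, the $u$-component of each $z_t(\phi)$ lies in $Q_t\subseteq R+P$. Summing over $t$ gives $\pi_u\phi\in R+P$.

The spaces $\pi_u\Delta'$ lie in different direct summands, so
$$k\lambda+n(p-1)\lambda\ge\dim(R+P)\ge n\Big(kL-\sum_te_t\Big).$$
Take expectations and let $m\to\infty$, so that the probability of an agreement vanishes. We obtain
$$k\lambda+n(p-1)\lambda+n^2k\lambda/p\ge nkL.$$
Choosing $p=\lceil\sqrt{nk}\,\rceil$ completes the proof. ∎

## APPENDIX E: PROOF OF PROPOSITION 3

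For a family $\mathcal S$ of sets of FLUs, define the *set network* as follows.

1. In FGTI 1, each $u\in S\in\mathcal S$ has $k$ links to a relay $C_S$.
2. In FGTI 2, $C_S$ has $k$ links to a relay $D_S$. Their joint message $M_S$ depends only on the inputs in $S$ and has entropy at most $kB$.
3. In FGTI 3, a subfamily $\mathcal S'$ is selected. Each $D_S$ with $S\in\mathcal S'$ has $k$ links to the server, as does each FLU outside $\bigcup\mathcal S'$.

Every selection is $k$-feasible. By causality, the messages $M_S$ do not depend on the selection. Setting the inputs outside $\bigcup\mathcal S'$ to zero leaves the selected messages unchanged. Hence
$$(M_S)_{S\in\mathcal S'}\ \text{ determines }\ \sum_{u\in\bigcup\mathcal S'}x_u.\tag{11}$$

**Few relays.** Label the FLUs by distinct nonempty subsets of $[r]$. Let $S_j$ consist of the FLUs whose labels contain $j$.

By (11), the $r$ messages determine, for every $J\subseteq[r]$, the sum over labels that meet $J$. Subtracting from the total gives the sum over labels contained in $[r]\setminus J$. Möbius inversion recovers every $x_u$, so $rkB\ge nkb$.

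**The linear bound.** Use $n'$ of the FLUs, where $n'\in\{n-1,n\}$ is odd. Let $\mathcal S$ contain all their subsets of size $(n'+1)/2$. For each $u\in S$, there is a unique $T\in\mathcal S$ with $S\cap T=\{u\}$.

By (11), $(M_S,M_T)$ determines the sums over $S$, $T$ and $S\cup T$, and hence $x_u$. The two messages are independent given $x_u$, so
$$kb=I(M_S,M_T;x_u)\le I(M_S;x_u)+I(M_T;x_u).$$
The map $(S,u)\mapsto(T,u)$ is a bijection, so the average of $I(M_S;x_u)$ is at least $kb/2$. Since $\sum_{u\in S}I(M_S;x_u)\le kB$, we get $B\ge(n'+1)b/4\ge nb/4$. ∎

## APPENDIX F: PROOF OF THEOREM 3

**Upper bounds.** Use the seed to sample $N$ FLUs independently with replacement. For each sample, round every coordinate independently and without bias to $\pm1$. The average of the samples has mean-square error at most $1/N\le\varepsilon^2/2$ per coordinate.

For part 1, choose a prime between $2N$ and $4N$. Apply Proposition 1 over that field to the at most $N$ sampled FLUs. The field sum determines the integer sum, which lies in $[-N,N]$.

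For part 2, apply Proposition 2 to each sample with $b=1$ and $\beta=\lceil\log h\rceil+2$. Output zero if decoding fails. This adds at most $Ne^{-\Omega(k)}$ to the error per coordinate.

**Lower bound.** A protocol with $B<1$ sends only constant messages and cannot be $\varepsilon$-accurate. Put $M=\varepsilon^{-2}/(40\cdot9^r)$. If $M<1$, the claimed bound is below one, so assume $M\ge1$. Set
$$\ell=\lfloor(\log M)/r\rfloor,\qquad n_0=2^{\ell r}.$$
Then $2^{-r}M\le n_0\le M$ and $2^\ell\le\varepsilon^{-2/r}$.

Form $n_0$ groups of $g=\lfloor n/n_0\rfloor$ FLUs, indexed by $v=(v_1,\dots,v_r)\in(\mathbb F_2^\ell)^r$. All FLUs in group $v$ hold $y_v$, where the vectors $y_v$ are independent and uniform on $\{\pm1\}^k$. The remaining FLUs hold zero.

Use the set network of Appendix E with the set of all groups and the sets
$$S_{j,w}=\{v:\langle w,v_j\rangle=1\},\qquad j\in[r],\ w\in\mathbb F_2^\ell.$$
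There are at most $2r2^\ell$ sets. By the argument for (11), their messages and the seed give an estimate of $\sum_{v\in U}y_v$ for every union $U$ of these sets. Its root-mean-square error per coordinate is at most $\varepsilon n/g\le2\varepsilon n_0$.

For $\mathbf w=(w_1,\dots,w_r)$, let $\chi_{\mathbf w}(v)=\prod_j(-1)^{\langle w_j,v_j\rangle}$ and $U_J=\bigcup_{j\in J}S_{j,w_j}$. Expanding $\prod_j(2\cdot\mathbf 1\{v\notin S_{j,w_j}\}-1)$ gives
$$\chi_{\mathbf w}=1-\sum_{\emptyset\ne J\subseteq[r]}(-1)^{r-|J|}2^{|J|}\,\mathbf 1_{U_J}.$$
The absolute values of the coefficients sum to $3^r$. Thus every Fourier coefficient $\sum_v\chi_{\mathbf w}(v)y_v$ can be estimated with root-mean-square error at most $2\cdot3^r\varepsilon n_0$ per coordinate.

By Fourier inversion and Parseval's identity, the $n_0k$ entries of the vectors $y_v$ can be estimated with average mean-square error at most
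$$4\cdot9^r\varepsilon^2n_0\le1/10.$$
Taking signs gives an average bit-error probability of at most $1/10$. The binary entropy of $1/10$ is less than $1/2$. By Fano's inequality applied to each bit, the messages have entropy at least $n_0k/2$ given the seed. Therefore $2r2^\ell kB\ge n_0k/2$, and
$$B\ge\frac{n_0}{4r2^\ell}\ge\frac{\varepsilon^{-2+2/r}}{160\,r\,18^r}.$$
Taking $r=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$ proves the last assertion. ∎
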